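# THE LIMIT OF THE ACCELERATED SULSET WITH SUM-OF-SQUARES CERTIFICATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Successive Unconstrained Least-Squares Estimation Technique (SULSET) raises a lower bound on the optimal value by the square root of a global least-squares minimum. We study the method when each minimum is replaced by a lower bound with a sum-of-squares certificate of order $D$. Let the objective be any quadratic on $\{-1,1\}^n$, with range of length one and no further constraints. We prove that a parameter sequence which starts below the Lasserre bound of order $O((D/\varepsilon)^4\log^2 n)$ never exceeds that bound by more than $2\varepsilon$, whatever the weights. The reason is that every value in the integrality gap, at distance at least $\varepsilon$ from its ends, is taken with variance exactly zero by a pseudo-expectation of order $D$. Examples show that a power of $1/\varepsilon$ is necessary, and that one additional linear constraint makes the statement false.

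## 1. Introduction

Consider the problem

(A) minimize $f(x)$ subject to $g_i(x)=0$, $i=1,\dots,m$, and $x\in\mathbb R^n$,

where all functions are polynomials of degree at most two, $n\ge2$, and $g_i=x_i^2-1$ for $i\le n$. We assume that (A) is feasible and denote its minimum value by $v^*$. Put $W=\sum c_ig_i^2$, where $c_i>0$.

The exterior point SUMT ([2], [17]) minimizes

$$T(x,t)=f(x)+tW(x)\tag{1}$$

for increasing $t$. The SULSET minimizes instead

$$S(x,X,t)=[f(x)-X]^2+tW(x).\tag{2}$$

Morrison [11] observed that if $X\le v^*$, then $X+(\min S)^{1/2}\le v^*$. Kowalik, Osborne and Ryan [7] added the tangent parameter. Okamoto and Ong [12] accelerated both rules by letting $t$ tend to infinity, and concluded that the technique is better than the SUMT and obtains global solutions.

Morrison's step needs a lower bound on the *global* minimum of $S$. The standard tractable certificates of such bounds are sums of squares ([9], [15]). With these certificates the SUMT tends to the Lasserre bound. We ask how much further the accelerated SULSET can go.

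An integrality gap does not by itself answer this question. It supplies a pseudo-expectation under which $f$ has a small mean, whereas Morrison's sequence stops only where $f$ has variance zero. Kothari, O'Donnell and Schramm [6] drew attention to this distinction and obtained variance zero for random constraint satisfaction problems. Pang [13] obtained it for planted clique. These constructions depend on their random models. Reweighting [1] applies to every instance, but fixes the objective only approximately.

We prove a conversion which is exact and applies to every quadratic objective in the case $m=n$, with a polynomial loss in the order. To our knowledge no such conversion was known. It does not contain the results of [6], which allow higher degrees and lose less in the order.

Section 2 describes the certified method, section 3 states the lower bound, section 4 gives examples, section 5 proves the lower bound, and section 6 extends it to other penalty functions and certificates.

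## 2. The Certified Successive Unconstrained Least-Squares Estimation Technique

Let $D\ge2$ and $\omega=1+\sum x_i^2$.

DEFINITION 2.1 For a polynomial $P$ of degree at most four, the inequality $P\ge b$ is *certified at order $D$* if $\omega^{D-2}(P-b)$ is a sum of squares of polynomials.

This is a semidefinite condition of size $n^{O(D)}$. Let $r_D(X,t)$ be the supremum of the $r\ge0$ for which $S(\cdot,X,t)\ge r^2$ is certified. The certified Morrison-parameter sequence is

$$X_{k+1}=X_k+r_D(X_k,t_k),\qquad X_0\le v^*,\quad t_k>0.\tag{1}$$

DEFINITION 2.2 A *pseudo-expectation of order $D$* is a linear functional $L$ on the polynomials of degree at most $2D$ such that $L(1)=1$, $L(p^2)\ge0$ for $\deg p\le D$, and $L(g_ip)=0$ for $\deg p\le 2D-2$.

These functionals form a compact set. Put

$$\lambda_D=\min_L L(f),\qquad \bar r_D(X)^2=\min_L L\big((f-X)^2\big),\qquad Z_D=\{X:\bar r_D(X)=0\}.$$

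The number $\lambda_D$ is the Lasserre bound. The set $Z_D$ is closed, contains $v^*$, and lies in $[\lambda_D,\infty)$.

LEMMA 2.1 Let $P_k\to P$ be polynomials of degree at most four and let $t_k\to\infty$. If none of the inequalities $P_k+t_kW\ge0$ is certified at order $D$, then $L(P)\le0$ for some pseudo-expectation $L$ of order $D$.

Proof. The cone of sums of squares of degree at most $2D$ is closed. Hence there are functionals $L_k$, nonnegative on squares, with $L_k(\omega^{D-2}(P_k+t_kW))<0$. Since $\omega^D$ is a positive combination of the squares of all monomials of degree at most $D$, we may normalize by $L_k(\omega^D)=1$, and then a subsequence converges to some $L$.

We obtain $L(\omega^{D-2}W)=0$ and $L(\omega^{D-2}P)\le0$. The first relation gives $L((g_iu)^2)=0$ for all monomials $u$ of degree at most $D-2$. By the Cauchy–Schwarz inequality, $L(g_ip)=0$ for $\deg p\le2D-2$. Thus $\omega$ may be replaced by $n+1$, and $(n+1)^DL$ is the required functional. Q.E.D.

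THEOREM 2.1 (Convergence Theorem of the Certified Methods)

(i) $r_D(X,t)$ increases to $\bar r_D(X)$ as $t\to\infty$, and $\bar r_D(X)\le|Z-X|$ for every $Z\in Z_D$.

(ii) If $\inf t_k>0$, the sequence (1) converges to the least element of $Z_D\cap[X_0,\infty)$.

(iii) The best lower bound on $T(\cdot,t)$ certified at order $D$ increases to $\lambda_D$ as $t\to\infty$.

Proof. Increasing $t$ preserves certificates. Applying a pseudo-expectation to a certificate bounds the limits in (i) and (iii) from above, and Lemma 2.1 bounds them from below. If $L((f-Z)^2)=0$, then $L((f-X)^2)=(Z-X)^2$. This proves (i) and (iii).

By (i), the sequence cannot pass a point of $Z_D$. So it has a limit $X_\infty$, and the uncertified bounds $b_k=r_D(X_k,t_k)^2+1/k$ tend to zero. When $b_k<1$, the inequality

$$(f-X_k)^2-b_k^{1/2}+t_kb_k^{-1/2}W\ge0$$

is also uncertified. Otherwise we could multiply it by $b_k^{1/2}$ and add $(1-b_k^{1/2})(f-X_k)^2$ to certify $S\ge b_k$. Lemma 2.1 now gives $X_\infty\in Z_D$. Q.E.D.

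Thus the acceleration can lengthen the steps, but the limit is determined by $Z_D$.

## 3. The Limit of the Acceleration

We now take the case $m=n$, which includes weighted Max-Cut:

(B) minimize a quadratic $f(x)$ subject to $x\in\{-1,1\}^n$.

Let $\Omega=\max f-\min f>0$, the extrema being taken on the cube.

THEOREM 3.1 (Exact Value Theorem) There is an absolute constant $C$ with the following property. For a problem (B), let $D\ge2$, $0<\varepsilon\le1$, and let the integer $\Delta$ satisfy

$$\Delta\ge C(D/\varepsilon)^4\log^2n.\tag{1}$$

Then for every $X$ in the (possibly empty) interval

$$G=[\lambda_\Delta+\varepsilon\Omega,\ v^*-\varepsilon\Omega]\tag{2}$$

there is a pseudo-expectation $L$ of order $D$ such that $L((f-X)p)=0$ whenever $\deg p\le2D-2$. In particular $G\subset Z_D$.

Proof. See section 5.

THEOREM 3.2 (Lower Bound for the Accelerated SULSET) Under the conditions of Theorem 3.1, the following hold for arbitrary positive weights, which may be chosen adaptively.

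(i) If $X_0\le\lambda_\Delta$, the sequence (2.1) satisfies $X_k\le\lambda_\Delta+2\varepsilon\Omega$ for all $k$.

(ii) If $X_0\in G$, then $X_k=X_0$ for all $k$.

(iii) For no trial value $X$ does the excluded interval $\{Z:|Z-X|<r_D(X,t)\}$ meet $G$.

Proof. Theorems 2.1(i) and 3.1 give (ii) and (iii). If $G$ is nonempty, the sequence in (i) cannot pass its left end. If $G$ is empty, then $X_k\le v^*<\lambda_\Delta+2\varepsilon\Omega$. Q.E.D.

Part (iii) covers the tangent parameter, bisection and every other choice of trial values. By (i) and Theorem 2.1(iii), one SUMT subproblem of order $\Delta$ with a large weight comes within $3\varepsilon\Omega$ of anything that a SULSET sequence of order $D$, started below $\lambda_\Delta$, can certify.

Known integrality gaps can be inserted directly. For instance, let $f=-n^{-3/2}x^TYx$ be the Sherrington–Kirkpatrick objective, where $Y$ is a GOE matrix with off-diagonal variance one. With probability tending to one, $\Omega\le5$ and $v^*=-2P_*+o(1)$, where $P_*\approx0.7632$ [16]. Also $\lambda_\Delta\le-2+o(1)$ for $\Delta\le n^c$, with some $c>0$ ([3], Theorem 1.2). Hence, for fixed $\varepsilon>0$, the whole interval $[-2+\varepsilon,-2P_*-\varepsilon]$ lies in $Z_D$ for $D=\lfloor n^{c/5}\rfloor$, with probability tending to one.

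## 4. Examples

Outside the conditions of Theorem 3.1, the certified SULSET can be much stronger than the certified SUMT. We write $z_i=(1+x_i)/2$. On the cube, a product of factors $z_i$ and $1-z_j$ equals its own square.

**(i) A power of $1/\varepsilon$ is necessary.** Let $s=\sum z_i$ and $f=(s-1)(s-2)$, so that $v^*=0$ and $\Omega\le n^2$. For $0<u\le1/4$,

$$(f+u)^2-\tfrac34u^2=u\,s(s-1)(s-2)+\left[(s-2)^2(s-1)(s-1-u)+\tfrac14u^2\right].$$

On the cube the first term equals $6u\sum_{i<j<l}(z_iz_jz_l)^2$. The bracket is nonnegative for all real $s$, so it is a sum of squares. Therefore $\bar r_3(-u)\ge\sqrt3\,u/2$. By Theorem 2.1, the sequence of order 3 converges from $X_0=-1/4$ to $v^*$ whenever $\inf t_k>0$. Sufficiently large weights give $|X_{k+1}|\le|X_k|/7$.

On the other hand, a sum of squares within $1/100$ of $f$ on the cube must contain the square of a polynomial of degree at least $c\sqrt n$, for an absolute $c>0$ ([10], Theorem 1.1). By Theorem 2.1(iii), $\lambda_\Delta\le-1/100$ for $\Delta<c\sqrt n$. Taking $X=-1/200$ and $\varepsilon=1/(200n^2)$, we see that the exponent of $1/\varepsilon$ in (3.1) cannot be lowered below $1/4$.

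**(ii) One linear constraint cannot be allowed.** For even $n$, take Jeroslow's constraint [5] with a lexicographic objective:

$$f=\sum_{i=1}^n2^{1-i}z_i\quad\text{subject to}\quad z_1+2(z_2+\dots+z_n)=n-1.$$

Parity forces $z_1=1$, so $v^*\ge1$. Grigoriev [4] constructed a symmetric pseudo-expectation of order $n/2-1$ satisfying $z_2+\dots+z_n=(n-1)/2$. With $z_1=0$, it gives $\lambda_{n/2-1}<1/2$.

Nevertheless the sequence of order 2 converges to $v^*$ whenever $\inf t_k>0$. To see this, let $L$ have order 2 and $L((f-X)^2)=0$. Suppose that $b_j=L(z_j)\in\{0,1\}$ for $j<i$. Then $L((z_j-b_j)^2)=0$ for these $j$. Put $X'=X-\sum_{j<i}2^{1-j}b_j$. Multiplying $f-X$ by $z_i$ and by $1-z_i$, we get

$$X'L(z_i)\ge2^{1-i}L(z_i),\qquad X'L(1-z_i)\le(2^{1-i}-2^{1-n})L(1-z_i).$$

Hence $L(z_i)$ and $L(1-z_i)$ are not both positive. By induction $L(z)$ is a feasible point with value $X$. Thus $\min Z_2=v^*$, and Theorem 2.1(ii) applies.

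## 5. The Proof of the Exact Value Theorem

We construct a line on which $f-X$ is nearly a parabola with two simple roots, and round its points to the cube at random. A residue series cancels the rounding noise up to an exponentially small error. Having both roots permits division by $f-X$ without raising the degree. This gives strict positivity on the complement of the multiples of $f-X$, so that the remaining error can be projected away.

Lemma 5.1 is a variant of the scalar reweighting of [1]. A final projection is also used in [3], and strict positivity modulo the constraints is the "richness" condition of [14]. The series and the division are modelled on those of Lagrange and Weierstrass.

**Normalization.** After reducing by $x_i^2=1$, shifting and scaling, we may assume that $\Omega=1/2$ and $f=\hat x^TA\hat x$. Here $\hat x=(1,x)$ and $A$ is symmetric with zero diagonal. The form of $A$ is even and multilinear, so its values on $[-1,1]^{n+1}$ lie between $\min f$ and $\max f$. Polarization gives $u^TAu'\le\Omega$ for sign vectors $u,u'$.

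Grothendieck's inequality, whose constant is less than 2 [8], shows that the maximum of $\sum A_{ij}(u_i\cdot u'_j)$ over unit vectors is less than 1. By semidefinite duality there are $w_i>0$ and a symmetric $Q$ with

$$A_{ij}=\sqrt{w_iw_j}\,Q_{ij},\qquad \sum_{i=0}^nw_i=1,\qquad \|Q\|_{\rm op}\le1.\tag{1}$$

We rename $\varepsilon\Omega$ as $\varepsilon$, so that $\lambda_\Delta+\varepsilon\le X\le v^*-\varepsilon$. If $\Delta\ge n$, pseudo-expectations are true expectations and no such $X$ exists. We may therefore assume that $n$ is large and $D,1/\varepsilon\le n$. Put

$$\delta=\frac{\varepsilon}{9D},\qquad \eta=\frac{\varepsilon\delta}{900},\qquad J=\lceil C_1D\log n\rceil,\qquad \gamma=2^{-J},$$

$$N=2D+2J,\qquad \tau=\Big(\frac{\eta}{24N}\Big)^2,\qquad K=\lceil C_2J/\eta^2\rceil,\qquad \Gamma=n^{3D}.$$

The absolute constants $C_1,C_2,C$ are taken large, in this order. Let $U$ be the union of the complex discs $|\zeta-1|\le\delta$ and $|\zeta+1|\le\delta$.

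For a pseudo-expectation $\nu$ and a complex polynomial $p$, write $\|p\|_\nu=\nu(p\bar p)^{1/2}$. Inequalities for this seminorm are asserted for polynomials of degree $O(JK)$. The order that they require is counted at the end.

Call a quadratic $a$ *bounded* if $1+a$ and $1-a$ are sums of squares of affine functions on the cube. If $h$ has degree $k$ and $h\ge0$ on $[-1,1]$, the Markov–Lukács theorem shows that $h(a)$ is then a sum of squares of polynomials of degree at most $k$ on the cube. To *reweight* $\nu$ by a sum of squares $B$ is to replace it by $p\mapsto\nu(Bp)/\nu(B)$.

LEMMA 5.1 Let $a$ be bounded and let $\nu$ have order at least $3K$. There are $\bar a\in[-1,1]$ with $\bar a\le\nu(a)+\eta$, and univariate polynomials $B,\chi$ of degree at most $K$ with $0\le B\le1$ and $|\chi|\le\eta$ on $[-1,1]$, such that

$$\nu(B(a))\ge\frac{\eta}{3K+3},\qquad \nu\big(B(a)[a-\bar a-\chi(a)]^2\big)\le8\exp(-K\eta^2/4).$$

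Proof. Let $Y$ be the mean of $K$ independent signs with expectation $u$. For each of its $K+1$ values $b$, put $B_b(u)=\Pr(Y=b)$. The numbers $\nu(B_b(a))$ form a probability distribution with mean $\nu(a)$. By Markov's inequality, the values $b\le\nu(a)+\eta$ have total mass at least $\eta/3$. Let $\bar a$ be the one of largest mass, and let $B=B_{\bar a}$.

Let $\chi(u)$ be the expectation of $Y-\bar a$ clipped to $[-\eta,\eta]$. Then $|u-\bar a-\chi(u)|\le2\Pr(|Y-\bar a|>\eta)$. For an independent copy $Y'$, Hoeffding's inequality gives

$$B(u)[u-\bar a-\chi(u)]^2\le4\Pr(|Y-Y'|>\eta)\le8\exp(-K\eta^2/4)$$

on $[-1,1]$. Substitute $a$ for $u$ and apply $\nu$. Q.E.D.

LEMMA 5.2 The variables with $w_i>\tau$ can be fixed so that the following holds on the remaining subcube. There are a pseudo-expectation $\nu$ on pairs $(y,y')$, of order at least $\Delta-1/\tau-3K$, and numbers $\theta,\sigma,\beta>0$ with

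$$\sigma^2=1-\theta^2\ge\varepsilon/3,\qquad \varepsilon/3\le\beta\le1,$$

such that the line $\ell=\frac{1+\zeta}2\theta y+\frac{1-\zeta}2\theta y'$ satisfies

$$f(\ell)-X=\phi+\chi+e,\qquad \phi=\beta(1-\zeta^2).\tag{2}$$

Here $\chi$ and $e$ are real polynomials of degree at most 2 in $\zeta$ and at most $2K$ in $(y,y')$. For $\zeta\in U$ they satisfy

$$\|\chi p\|_\nu\le2\eta\|p\|_\nu,\qquad \|e\|_\nu\le2\gamma.\tag{3}$$

Proof. Take $\mu$ of order $\Delta$ with $\mu(f)\le X-\varepsilon$. Fewer than $1/\tau$ variables have $w_i>\tau$. The indicators of their assignments are squares and sum to one. So reweighting by a suitable indicator preserves $\mu(f)\le X-\varepsilon$.

From now on these variables are constants, included in $\hat x$. By multilinearity, $f\ge X+\varepsilon$ on the convex hull of the subcube.

Put $F(z,z')=\hat z^TA\hat z'$ and $\Lambda={\rm diag}(w)$. By (1), the form $\frac12(\hat z^T\Lambda\hat z+\hat z'^T\Lambda\hat z')\pm F(z,z')$ is positive semidefinite. Hence $f(y)$, $F(0,y)$ and $F(\theta y,\theta y')$ are bounded for $0\le\theta\le1$.

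Apply Lemma 5.1 to $a_1=f(y)$ and reweight. Do the same for $a_2=F(0,y)$, and call the result $\mu'$. We have $\bar a_1\le X-\varepsilon+\eta$ and $f(0)>X$. So some $\theta\in(0,1)$ satisfies

$$\theta^2\bar a_1+2\theta(1-\theta)\bar a_2+(1-\theta)^2f(0)=X.$$

Then $\varepsilon-\eta\le X-\bar a_1\le2(1-\theta^2)$, which gives the bound on $\sigma^2$. Moreover,

$$f(\theta y)-X=\theta^2(a_1-\bar a_1)+2\theta(1-\theta)(a_2-\bar a_2).\tag{4}$$

The product $\mu'\otimes\mu'$ is a pseudo-expectation. Under it, $a_3=F(\theta y,\theta y')$ has mean $f(\theta\mu'(y))\ge X+\varepsilon$. Apply Lemma 5.1 to $-a_3$ and reweight to obtain $\nu$. This fixes $a_3$ near a number $\bar a_3\ge X+\varepsilon-\eta$. Put $\beta=(\bar a_3-X)/2$. Since $X\ge-1$, we have $\varepsilon/3\le\beta\le1$.

Each $a_j-\bar a_j$, and each copy in $y'$, is now a sum $\chi_j+e_j$ with $\|\chi_jp\|_\nu\le\eta\|p\|_\nu$. Since $B\le1$, a reweighting multiplies the value of a square by at most $(3K+3)/\eta$. Therefore

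$$\|e_j\|_\nu^2\le8\big((3K+3)/\eta\big)^3\exp(-K\eta^2/4)\le\gamma^2.$$

Finally, as $F$ is affine in each argument,

$$f(\ell)-X-\phi=\Big(\frac{1+\zeta}2\Big)^2[f(\theta y)-X]+\Big(\frac{1-\zeta}2\Big)^2[f(\theta y')-X]+\frac{1-\zeta^2}2(a_3-\bar a_3).$$

On $U$, the moduli of these three coefficients have sum at most $(1+\delta)^2\le2$. The coefficients in (4) have sum at most one. This proves (2) and (3). Q.E.D.

Let $x$ range over the subcube, and put $\xi_i=x_i-\ell_i$ and $\xi_I=\prod_{i\in I}\xi_i$. A polynomial $P(x,y,y',\zeta)$, reduced by $x_i^2=1$, has a unique expansion $\sum_IP_I(y,y',\zeta)\xi_I$. Define

$$\|P\|_\zeta^2=\sum_I\sigma^{2|I|}\|P_I(\cdot,\zeta)\|_\nu^2,\qquad \|P\|=\max_{\zeta\in U}\|P\|_\zeta,\qquad \langle P\rangle=\nu(P_\emptyset).$$

Thus $\langle P\rangle$ is a polynomial in $\zeta$. Since $\|P\|_\zeta$ is a fixed seminorm of the vector $(P_I(\cdot,\zeta))_I$, it obeys the maximum principle. With $q=f(x)-f(\ell)+\chi$, we have

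$$f(x)-X=\phi+q+e.\tag{5}$$

Let $V_d$ be the space of real functions of $x$ alone of degree at most $d$. Its norm $|p|$ is the root mean square on the subcube.

LEMMA 5.3 Let $\zeta\in U$.

(i) If $\deg_xP\le N-2$, then $\|qP\|_\zeta\le(\beta\delta/100)\|P\|_\zeta$.

(ii) If $\deg_xP'\le D$, then $|\langle PP'\rangle|\le3\|P\|_\zeta\|P'\|_\zeta$.

(iii) If $p\in V_{2D}$, then $\|p\|\le\Gamma|p|$. If $\deg_xP\le D$, then $\|P(x,\cdot,1)\|_\nu\le\Gamma\|P\|$ at every point $x$ of the subcube.

Proof. The polynomial $\pi_i=(1-y_iy_i')/2$ is idempotent, and

$$\ell_i=\theta y_i(1-\pi_i+\zeta\pi_i),\qquad \kappa_i:=1-\ell_i^2=\sigma^2+\theta^2(1-\zeta^2)\pi_i.$$

So multiplication by $\ell_i$ has norm at most $\theta(1+\delta)\le1$. Multiplication by $\kappa_i$ has norm at most $\sigma^2+3\delta\le\sigma^2(1+1/D)$. Since $\xi_i^2=\kappa_i-2\ell_i\xi_i$,

$$\langle PP'\rangle=\sum_I\nu\Big(P_IP'_I\prod_{i\in I}\kappa_i\Big).\tag{6}$$

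This proves (ii), because $(1+1/D)^D<3$.

Let $E_i$ be the orthogonal projection on the terms with $i\in I$. Split multiplication by $\xi_i$ into $\xi_i(1-E_i)$ and $\xi_iE_i$. The first operator has norm at most 1, and its range lies in that of $E_i$. The second has norm at most 3, by the formula for $\xi_i^2$. Operators with different indices commute.

In particular, multiplication by $x_i=\xi_i+\ell_i$ has norm at most 5. Hence $\|p\|\le5^{2D}(n+1)^D|p|$ for $p\in V_{2D}$. At a fixed point $x$, multiplication by $x_i-\ell_i$ has norm at most 2. Hence $\|P(x,\cdot,1)\|_\nu\le(2/\sigma)^D(n+1)^{D/2}\|P\|$. This proves (iii).

For (i), all norms are taken at the given $\zeta$, and $(\cdot,\cdot)$ is the corresponding Hermitian form. Summing over the free variables, we have

$$q_0:=f(x)-f(\ell)=\sum_ib_i\xi_i+\sum_{i\ne j}A_{ij}\xi_i\xi_j,\qquad b_i=2(A\hat\ell)_i.$$

From (1) and $w_i\le\tau$,

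$$\sum_{i,j}A_{ij}^2\le\tau,\qquad \sum_i\|b_iP\|^2\le4\tau\sum_{l=0}^nw_l\|\hat\ell_lP\|^2\le4\tau\|P\|^2,$$

and the same holds for the conjugates $\bar b_i$. The splitting of $\xi_i$ gives

$$|(b_i\xi_iP,P')|\le\|b_iP\|\|E_iP'\|+3\|E_iP\|\|\bar b_iP'\|,$$

$$|(\xi_i\xi_jP,P')|\le\|P\|\|E_iE_jP'\|+3\|E_jP\|\|E_iP'\|+3\|E_iP\|\|E_jP'\|+9\|E_iE_jP\|\|P'\|.$$

In degree at most $N$ we have $\sum_i\|E_iP\|^2\le N\|P\|^2$ and $\sum_{i,j}\|E_iE_jP\|^2\le N^2\|P\|^2$. The Cauchy–Schwarz inequality therefore yields

$$|(q_0P,P')|\le(8\sqrt N+16N)\sqrt\tau\,\|P\|\|P'\|\le\eta\|P\|\|P'\|.$$

Take $P'=q_0P$ and use (3). Then $\|qP\|\le3\eta\|P\|$, and $3\eta\le\beta\delta/100$. Q.E.D.

**Proof of Theorem 3.1.**

*(a) The approximate functional.* Define

$$L(P)=\sum_{j=0}^{J-1}\frac1{2\pi{\rm i}}\oint_{\partial U}\big\langle(-q/\phi)^jP\big\rangle\,\frac{\phi'}{\phi}\,d\zeta.\tag{7}$$

It is real for real $P$. On $\partial U$ we have $\beta\delta\le|\phi|\le3\beta\delta$ and $|\phi'/\phi|\le2/\delta$. The length of $\partial U$ is $4\pi\delta$.

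Let $\deg_xP\le2D$ and $\deg_xP'\le D$. By Lemma 5.3, the $j$-th term of $L(PP')$ has modulus at most $12\cdot100^{-j}\|P\|\|P'\|$. Hence

$$|L(PP')|\le13\|P\|\|P'\|.\tag{8}$$

For $L((\phi+q)PP')$ the sum telescopes, and the integrand becomes $\langle(1-(-q/\phi)^J)PP'\rangle\phi'$. The polynomial $\langle PP'\rangle\phi'$ has integral zero, so

$$|L((\phi+q)PP')|\le36\beta\delta\gamma\|P\|\|P'\|.\tag{9}$$

From (3), (5), (8) and (9),

$$|L((f-X)p)|\le28\gamma\Gamma|p|\qquad(p\in V_{2D-2}).\tag{10}$$

Next, let $H$ be real, with $\deg_xH\le D$ and every $H_I$ affine in $\zeta$. Put $h^2=\|H\|_1^2+\|H\|_{-1}^2$. Linear interpolation gives $\|H\|\le2h$. At $\zeta=\pm1$ we have $\kappa_i=\sigma^2$, so by (6) the term $j=0$ of $L(H^2)$ equals $h^2$. The other terms total at most $(48/99)h^2$ in modulus. Therefore

$$L(H^2)\ge h^2/2\ge\|H\|^2/8,\qquad\text{and in particular}\quad L(1)\ge1.\tag{11}$$

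*(b) Division.* Let $P$ be real and of joint degree at most $D$ in $(x,\zeta)$. Since $\ell$ is affine in $\zeta$, this means that $\deg_\zeta P_I\le D-|I|$. Divide each coefficient by $\phi$:

$$P_I=\phi M_I+H_I,\qquad H_I\text{ affine in }\zeta.$$

Interpolation at $\pm1$ gives $\|H\|\le2\|P\|$. The maximum principle then gives $\|M\|\le3\|P\|/(\beta\delta)$. The joint degree of $M$ is at most $D-2$, and that of $q$ is at most 2. Thus in

$$P=(\phi+q)M+H-qM$$

the last term again has joint degree at most $D$. By Lemma 5.3(i), its norm is at most $0.03\|P\|$.

Start with $p\in V_D$ and perform this division $J$ times, each time on the last term. Summing, we obtain

$$p=(\phi+q)M+H+P^*,\tag{12}$$

$$\|M\|\le\frac{4\|p\|}{\beta\delta},\qquad\|H\|\le3\|p\|,\qquad\|P^*\|\le\gamma\|p\|.$$

Here $\deg_xM\le D-2$, $\deg_xP^*\le D$, and $H$ is as in (11). Since $p^2-H^2=((\phi+q)M+P^*)(p+H)$, the estimates (8), (9) and (11) give

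$$L(p^2)\ge\|H\|^2/8-628\gamma\Gamma^2|p|^2.\tag{13}$$

Now put $\zeta=1$ in (12) and apply $\nu$, keeping $x$ fixed. By (5),

$$p-(f-X)\,\nu(M)=\nu(H+P^*-eM),\qquad \nu(M)\in V_{D-2}.$$

By Lemma 5.3(iii), (3) and the Cauchy–Schwarz inequality, the right side is bounded at every $x$ by

$$\Gamma\big(\|H\|+\|P^*\|+2\gamma\|M\|\big)\le\Gamma\|H\|+\gamma n^{O(D)}|p|.$$

Suppose that $p$ is orthogonal to $(f-X)V_{D-2}$. Then the left side has norm at least $|p|$. For large $C_1$ it follows that $\|H\|\ge|p|/(2\Gamma)$, and (13) yields

$$L(p^2)\ge\frac{|p|^2}{40\Gamma^2}\qquad\big(p\in V_D,\ p\perp(f-X)V_{D-2}\big).\tag{14}$$

*(c) Projection.* Let $\Pi$ be the orthogonal projection of $V_{2D}$ on $(f-X)V_{2D-2}$, and put $L^*(P)=L(P-\Pi P)$. Then $L^*$ vanishes on $(f-X)V_{2D-2}$. Since $f-X\ge\varepsilon$ on the subcube, (10) gives

$$|L^*(P)-L(P)|\le28\gamma\Gamma|P|/\varepsilon.\tag{15}$$

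Write any $p\in V_D$ as $(f-X)s+p'$, where $s\in V_{D-2}$ and $p'\perp(f-X)V_{D-2}$. Then $L^*(p^2)=L^*(p'^2)$. Also $|p'^2|\le\Gamma|p'|^2$. For large $C_1$, (14) and (15) show that $L^*(p^2)\ge0$, and (11) and (15) show that $L^*(1)>0$.

Thus $L^*/L^*(1)$, composed with restriction to the subcube, is the required pseudo-expectation.

*(d) The order.* A multiplication by $q$ raises the degree of the coefficients in $(y,y')$ by $O(K)$, and only $O(J)$ multiplications are composed. So the proof needs

$$\Delta\ge1/\tau+O(JK).$$

The right side is $O(J^2/\eta^2)=O((D/\varepsilon)^4\log^2n)$, which is covered by (3.1). Q.E.D.

## 6. The Generalization

Because Theorem 3.1 is exact, the lower bound does not depend on the particular function (1.2) or on the multiplier in Definition 2.1. Below, $\Sigma_0$ and $\Sigma_1$ denote sums of squares of polynomials of degree at most $D$, and identities are meant on the cube.

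THEOREM 6.1 (Lower Bound for the Generalized SULSET) Let the conditions of Theorem 3.1 hold.

(i) If $\Phi$ is a univariate polynomial with $\Sigma_1\Phi(f)=1+\Sigma_0$ and $\deg\Sigma_1+2\deg\Phi\le2D$, then $\Phi>0$ on $G$.

(ii) Suppose that a single value $X\le v^*-\varepsilon\Omega$ is refuted by an identity $(f-X)p=1+\Sigma_0$ with $\deg p\le2D-2$. Then $f-X+\varepsilon\Omega$ is a sum of squares of polynomials of degree at most $\Delta$ on the cube.

Proof. Let $X\in G$ and take $L$ from Theorem 3.1. As $f-X$ divides $\Phi(f)-\Phi(X)$, we have $\Phi(X)L(\Sigma_1)\ge1$. This proves (i).

In (ii), the assumption $X\in G$ would give $0\ge1$. Hence $X-\varepsilon\Omega<\lambda_\Delta$. Restrict the certificate of Theorem 2.1(iii) to the cube. Q.E.D.

The generalized function of [12] is $|f-X_k|^\alpha+p(t_k)W(x)$. Let $\alpha$ be a positive even integer and $W$ any polynomial vanishing on the cube. Then (i) applies with $\Phi(u)=(u-X_k)^\alpha-r^\alpha$. No step $r$ certified in this way enters $G$, even when the denominator $\Sigma_1$ is chosen freely within the degree bound.

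## 7. Conclusions

The results of [12] assume exact global minima of the subproblems. When these minima are replaced by certified bounds of order $D$, the acceleration does not change the limit of the parameter sequence. On every problem (B), a sequence started below the Lasserre bound of order $O((D/\varepsilon)^4\log^2n)$ stays below that bound plus $2\varepsilon\Omega$. The advantage over the SUMT is real for very small gaps and in the presence of further constraints, as section 4 shows.

We have not determined the best exponent of $1/\varepsilon$, which lies between $1/4$ and $4$, or whether the factor $\log^2n$ is needed. The proof uses both roots of a parabola and does not cover objectives of higher degree.
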